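\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{A direct proof of Yu's theorem on quasisupermodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Yu: if a quasisupermodular game has complete strategy lattices and each payoff is upper chain subcomplete in the player's own strategy, then the pure Nash equilibria form a nonempty complete lattice. The only result used is Zorn's lemma. The proof needs no fixed point theorem, and it does not first show that best responses exist. A variant recovers Yu's two theorems under compactness and transfer continuity hypotheses.
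\end{abstract}
\keywords{Quasisupermodular games, Nash equilibrium, Complete lattice, Zorn's lemma}

\section{Introduction}
In a game with strategic complementarities, higher actions by the opponents make higher actions more attractive to each player. Supermodular games, studied by Topkis \cite{Top79}, Vives \cite{Viv90} and Milgrom and Roberts \cite{MR90}, express this through differences of payoffs. The quasisupermodular games of Milgrom and Shannon \cite{MS94} express it through comparisons alone, so their payoffs may take values in any chain.

Veinott \cite{Vei92} and Zhou \cite{Zho94} extend Tarski's fixed point theorem \cite{Tar55} to correspondences. Zhou deduces that, under compactness and semicontinuity hypotheses, the Nash equilibria of a supermodular game form a complete lattice. Calciano \cite{Cal07} treats the quasisupermodular case. Yu \cite[Theorem~6.8]{Yu24a} reaches the same conclusion without topology. In her theorem the strategy lattices are complete, and the upper level sets of each payoff, as a function of the player's own strategy, contain the suprema and infima of their nonempty chains. The set of players and the chains of payoffs are arbitrary.

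Yu's proof has four components.
\begin{enumerate}
\item Best responses exist. This is derived from Kukushkin's theorem on increasing selections \cite[Theorem~2.2]{Kuk13}.
\item They form subcomplete sublattices. This rests on a lemma of Veinott, proved in \cite[Lemma~2.3]{Yu24a} by an argument on infinite cardinals.
\item The best response correspondence is increasing, by the monotonicity theorem of Milgrom and Shannon \cite[Theorem~4]{MS94}.
\item The Veinott--Zhou theorem applies to this correspondence.
\end{enumerate}
Other work shortens or strengthens individual components. Kukushkin \cite{Kuk12} gives related conditions for the existence of optima. Echenique \cite{Ech05} gives a short proof of the Veinott--Zhou theorem. The fixed point theorems in \cite{Yu24c,Yu24d} ask less of the values of the correspondence, and so absorb the second component into the fourth. Yu \cite[Theorem~4.11]{Yu24b} weakens the hypotheses on the payoffs, again obtaining best responses from the selection theorem. Che, Kim and Kojima \cite{CKK26} treat real-valued payoffs on pseudo lattices. All the proofs of Yu's theorem that we know establish a maximum theorem, then monotonicity of the maximizers, and then apply a fixed point theorem for correspondences.

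Our objective is to replace the four components by one short argument (Theorem~\ref{thm:order}). Call a strategy \emph{safe} if taking the join with it never lowers the player's payoff. Given a set $X$ of equilibria, there is a largest profile of safe strategies below $X$. We show that it is an equilibrium, by comparing it with a \emph{minimal} strategy that is at least as good as a proposed deviation. It is then the infimum of $X$ among the equilibria. The existence of an equilibrium is the case $X=\emptyset$, and the existence of a maximum is the case of one player.

The theorem is Yu's, and our contribution is the proof. Taking the largest element of a set of subsolutions is Tarski's method. For finite games, changing strategies in one direction only is also a known device; see Kukushkin, Takahashi and Yamamori \cite{KTY05}. The closest description of infima is due to Neary \cite[Proposition~2]{Nea26}. In finite supermodular games with two actions per player and unique best responses, he finds the meet of two equilibria by exhausting the profitable downward revisions. Remark~\ref{rk:credit} records the origins of individual steps. We do not claim to reprove the more general results of \cite{Yu24b,Yu24c,Yu24d,CKK26}.

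Sections~\ref{sec:order} and~\ref{sec:games} contain the definitions. The whole proof is in Section~\ref{sec:nash}. Section~\ref{sec:max} specializes it to one player, and Section~\ref{sec:topo} adapts it to the two topological theorems of \cite{Yu24a}.

\section{Completeness}\label{sec:order}
This section fixes the terminology on ordered sets. A \emph{chain} is a totally ordered set. A \emph{lattice} is a partially ordered set (poset) in which any two elements $u,z$ have a supremum $u\vee z$ and an infimum $u\wedge z$. It is \emph{complete} if all its nonempty subsets have a supremum and an infimum. Products are ordered coordinatewise.

\begin{df}[{\cite{Sha90,Yu24a}}]\label{df:ucs}
Let $L$ be a complete lattice and $C$ a chain. A subset of $L$ is \emph{chain-subcomplete} if it contains $\sup_L K$ and $\inf_L K$ for each of its nonempty chains $K$. A function $g:L\to C$ is \emph{upper chain subcomplete} if all the upper level sets $[g\ge c]:=\{u\in L:g(u)\ge c\}$, $c\in C$, are chain-subcomplete.
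\end{df}

\begin{ft}[Zorn's lemma]
If every nonempty chain of a nonempty poset has an upper (resp.\ lower) bound in that poset, then the poset has a maximal (resp.\ minimal) element.
\end{ft}

\section{Quasisupermodular games}\label{sec:games}
We recall the model in the generality of \cite{Yu24a}. Conditions (Q) and (SC) below are \emph{quasisupermodularity} and the \emph{single crossing property} of \cite{MS94}.

\begin{df}\label{df:game}
Let $N$ be a nonempty set of players. For $i\in N$, let $S_i$ be a nonempty lattice and $C_i$ a chain. Put $S=\prod_{j\in N}S_j$ and $S_{-i}=\prod_{j\ne i}S_j$. Payoff functions $f_i:S=S_i\times S_{-i}\to C_i$ define a \emph{quasisupermodular game} if the following implications hold for all $i\in N$.
\begin{itemize}
\item[(Q)] For $u,z\in S_i$ and $t\in S_{-i}$,
\[f_i(u\wedge z,t)\le f_i(u,t)\implies f_i(z,t)\le f_i(u\vee z,t),\]
and the same with both inequalities strict.
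\item[(SC)] For $z\le z'$ in $S_i$ and $t\le t'$ in $S_{-i}$,
\[f_i(z,t)\le f_i(z',t)\implies f_i(z,t')\le f_i(z',t'),\]
and the same with both payoff inequalities strict.
\end{itemize}
\end{df}

\begin{df}
A profile $x\in S$ is a (pure) \emph{Nash equilibrium} if $f_i(y,x_{-i})\le f_i(x)$ for all $i\in N$ and $y\in S_i$. We write $E$ for the set of Nash equilibria, with the order induced from $S$.
\end{df}

Throughout Sections~\ref{sec:nash} and~\ref{sec:topo}, a quasisupermodular game is fixed.

\section{Structure of Nash equilibria}\label{sec:nash}
The proof uses one auxiliary notion.

\begin{df}\label{df:safe}
A strategy $u\in S_i$ is \emph{safe} at $t\in S_{-i}$ if
\[f_i(z,t)\le f_i(u\vee z,t)\qquad\text{for all }z\in S_i.\]
A profile $x\in S$ is \emph{safe} if $x_i$ is safe at $x_{-i}$ for every $i\in N$.
\end{df}

Two properties are immediate.
\begin{itemize}
\item[(a)] A strategy that is safe at $t$ is safe at every $t'\ge t$, by (SC).
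\item[(b)] If $u$ and $v$ are safe at $t$, then so is $u\vee v$, because
$f_i(z,t)\le f_i(v\vee z,t)\le f_i(u\vee v\vee z,t)$.
\end{itemize}

\begin{thm}[{Yu \cite[Theorem~6.8]{Yu24a}}]\label{thm:order}
Suppose that all the lattices $S_i$ are complete, and that $f_i(\cdot,t)$ is upper chain subcomplete for all $i\in N$ and $t\in S_{-i}$. Then $E$ is a nonempty complete lattice.
\end{thm}

\begin{proof}
Let $X\subset E$, possibly empty. Let $A$ be the set of safe profiles that are lower bounds of $X$ in $S$.

\medskip\noindent\emph{Step 1: $A$ has a largest element $a$.}
The set $A$ contains $\min S$, and it is closed under $\vee$ by (a) and (b). Let $K\subset A$ be a nonempty chain. Then $s=\sup_S K$ is a lower bound of $X$. For $i\in N$ and $z\in S_i$, property (a) shows that the chain $\{x_i\vee z:x\in K\}$ lies in $[f_i(\cdot,s_{-i})\ge f_i(z,s_{-i})]$. Hence so does its supremum $s_i\vee z$. Thus $s\in A$. By Zorn's lemma, $A$ has a maximal element $a$. For $x\in A$ we have $a\le a\vee x\in A$, so $x\le a$.

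\medskip\noindent\emph{Step 2: $a$ is an equilibrium.}
Let $i\in N$ and $y\in S_i$, and write $g=f_i(\cdot,a_{-i})$. By Zorn's lemma, $[g\ge g(y)]$ has a minimal element $m$. If $z\in S_i$ and $m\not\le z$, then $m\wedge z<m$, so $g(m\wedge z)<g(m)$ by minimality. The strict forms of (Q) and (SC) give
\begin{equation}\label{eq:key}
f_i(z,t)<f_i(m\vee z,t)\qquad\text{whenever }m\not\le z\text{ and }t\ge a_{-i}.
\end{equation}
Hence $m$ is safe at $a_{-i}$, the case $m\le z$ being trivial. Moreover $m\le e_i$ for every $e\in X$, since otherwise \eqref{eq:key} with $(z,t)=(e_i,e_{-i})$ gives a profitable deviation from $e$. By (a) and (b), the profile $(a_i\vee m,a_{-i})$ therefore belongs to $A$. So $a_i\vee m=a_i$. As $a$ is safe,
\[g(y)\le g(m)\le g(a_i\vee m)=g(a_i).\]

\noindent\emph{Step 3: $a=\inf_E X$.}
Every equilibrium $e$ is safe, by (Q) and the inequality $f_i(e_i\wedge z,e_{-i})\le f_i(e)$. So every lower bound of $X$ in $E$ belongs to $A$ and lies below $a$.

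\medskip
Taking $X=\emptyset$ shows that $E$ is nonempty. Every subset of $E$ has an infimum in $E$, and hence also a supremum, namely the infimum of its upper bounds in $E$.
\end{proof}

\begin{rk}
A strategy $u$ is safe at $t$ exactly when $f_i(z,t)\le f_i(u,t)$ for all $z\le u$. One direction is a special case of Definition~\ref{df:safe}, and the other is (Q). Under the hypotheses of Theorem~\ref{thm:order}, the proof thus identifies $\inf_E X$ as \emph{the largest profile below $X$ at which no player gains by moving down}.
\end{rk}

\begin{rk}\label{rk:credit}
Applying (Q) and then (SC), as in \eqref{eq:key}, is the computation behind \cite[Theorem~4]{MS94}. Passing from a maximal element to a largest one is standard, and is done for best responses in the proof of \cite[Theorem~6.11]{Yu24a}. The elements whose join preserves a given chain-subcomplete set occur in a lemma of Veinott, reproduced in \cite[Lemma~2.7]{Yu24c}. Minimal elements of upper level sets occur in \cite[Corollary~3.4]{Yu24b}, as input to Kukushkin's selection theorem. The saving here comes from the fact that such an element $m$ is safe and lies below the equilibria in $X$, \emph{whether or not it is optimal}. It can therefore stand in for a best response in Tarski's argument.
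\end{rk}

\section{Existence of maximum}\label{sec:max}
The maximum theorem on which the original proof relies now follows from Theorem~\ref{thm:order}.

\begin{cor}[{\cite[Theorem~5.4]{Yu24a}}]
Let $g$ be a chain-valued function on a nonempty complete lattice $L$. If $g$ is quasisupermodular and upper chain subcomplete, then $M=\argmax g$ is nonempty, and it contains $\sup_L B$ and $\inf_L B$ for every nonempty $B\subset M$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:order} with one player gives $M\ne\emptyset$. For $u,z\in M$, the weak form of (Q) gives $u\vee z\in M$, and the strict form excludes $g(u\wedge z)<g(u)$. So $M$ is closed under $\vee$ and $\wedge$. The set $\{u\in M:u\le\sup_L B\}$ contains $B$, and is closed under $\vee$ and under suprema of nonempty chains. As in Step~1, it has a largest element, which must be $\sup_L B$. Infima are treated dually.
\end{proof}

Step~1 uses only the suprema in Definition~\ref{df:ucs}, and Step~2 uses only the infima. Neither half can simply be omitted.

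\begin{eg}
Take one player on $[0,1]$, with payoff $g(0)=-2$ and $g(u)=-u$ for $u>0$. The upper level sets are closed under suprema of nonempty chains. The only safe strategy is $0$, and there is no equilibrium. Reversing the order of $[0,1]$ gives an example for the other half.
\end{eg}

\begin{rk}
Some form of choice is needed for Theorem~\ref{thm:order}. If ZF is consistent, then so is ZF with an infinite set $\Omega$ all of whose subsets are finite or cofinite \cite[Chs.~4 and~6]{Jec73}. Every chain in the complete lattice $2^\Omega$ is then finite. Otherwise, after taking complements if necessary, there would be finite sets $B_0\subsetneq B_1\subsetneq\cdots$, and $\bigcup_k(B_{2k+1}\setminus B_{2k})$ would be neither finite nor cofinite. Order $\Z^2$ lexicographically. Put $g(B)=(0,|B|)$ for finite $B$, and $g(B)=(-1,-|\Omega\setminus B|)$ for cofinite $B$. This function is finitely additive, hence quasisupermodular. It is upper chain subcomplete because all chains are finite, and it has no maximum.
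\end{rk}

\section{Topological hypotheses}\label{sec:topo}
This section recovers the other two equilibrium theorems of \cite{Yu24a}. Transfer continuity gives information about the best response sets $R_i(t):=\argmax f_i(\cdot,t)$ rather than about all upper level sets. We therefore test safety on best responses only. Proposition~\ref{pp:best} also follows from the fixed point results \cite[Lemma~3.5, Theorem~2.7]{Yu24d}.

\begin{pp}\label{pp:best}
Suppose that every $S_i$ is complete, and that every $R_i(t)$ is nonempty and contains the supremum in $S_i$ of each of its nonempty chains.
\begin{enumerate}
\item\label{it:largest} There is a largest Nash equilibrium.
\item\label{it:lattice} If every $R_i(t)$ also has a minimal element, then $E$ is a nonempty complete lattice.
\end{enumerate}
\end{pp}
\begin{proof}
Call $u\in S_i$ \emph{weakly safe} at $t$ if $u\vee z\in R_i(t')$ for all $t'\ge t$ and $z\in R_i(t')$. Properties (a) and (b) hold for this notion by its definition. By (Q) and (SC), every $u\in R_i(t)$ is weakly safe at $t$.

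Let $X=\emptyset$ in Part~\ref{it:largest}, and let $X\subset E$ be arbitrary in Part~\ref{it:lattice}. Let $A$ be the set of lower bounds $x$ of $X$ such that each $x_i$ is weakly safe at $x_{-i}$. It contains $\min S$ and every equilibrium below $X$, and it is closed under $\vee$. Let $K\subset A$ be a nonempty chain with supremum $s$. For $t'\ge s_{-i}$ and $z\in R_i(t')$, the chain $\{x_i\vee z:x\in K\}$ lies in $R_i(t')$, so $s_i\vee z\in R_i(t')$. Thus $s\in A$, and $A$ has a largest element $a$ as in Step~1.

Fix $i$ and choose $m\in R_i(a_{-i})$, taking it minimal in Part~\ref{it:lattice}. Then $m$ is weakly safe at $a_{-i}$. Also $m\le e_i$ for all $e\in X$. This is vacuous in Part~\ref{it:largest}. In Part~\ref{it:lattice} it follows from \eqref{eq:key}, which holds because $m$ is minimal in an upper level set of $f_i(\cdot,a_{-i})$. Hence $(a_i\vee m,a_{-i})\in A$, and $a_i=a_i\vee m$. Since $a_i$ is weakly safe at $a_{-i}$, this element lies in $R_i(a_{-i})$. So $a$ is the largest equilibrium below $X$, which proves both parts.
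\end{proof}

The \emph{interval topology} of a lattice is the coarsest topology for which all the sets $\{u:u\ge v\}$ and $\{u:u\le v\}$ are closed. Compact spaces are not assumed to be Hausdorff.

\begin{df}[{\cite{TZ95,MR90}}]
A real function $g$ on a topological space is \emph{transfer upper continuous} if, for each point $y$ that does not maximize $g$, there are a neighborhood $V$ of $y$ and a point $y'$ with $g<g(y')$ on $V$. It is \emph{transfer weakly upper continuous} if this holds with $g\le g(y')$ on $V$.

A real function $g$ on a complete lattice is \emph{upward upper semicontinuous} if
\[\inf_{u\in K}\ \sup_{v\in K,\,v\ge u}g(v)\le g(\sup K)\]
for every nonempty chain $K$. Reversing the order of the lattice defines \emph{downward upper semicontinuity}.
\end{df}

The following facts are known, and we include their short proofs. Part~\ref{it:complete} is one half of the Frink--Birkhoff theorem, Part~\ref{it:chain} is close to \cite[Lemma~4.14]{Yu24b}, and Part~\ref{it:TZ} is due to Tian and Zhou \cite[Theorems~1 and~2]{TZ95}.

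\begin{lm}\label{lm:compact}
Let $L$ be a nonempty lattice with a compact topology finer than its interval topology.
\begin{enumerate}
\item\label{it:complete} The lattice $L$ is complete.
\item\label{it:chain} Every closed subset $F\subset L$ is chain-subcomplete.
\item\label{it:TZ} If $g:L\to\R$ is transfer weakly upper continuous, then $\argmax g$ is nonempty. If $g$ is transfer upper continuous, then $\argmax g$ is also closed.
\end{enumerate}
\end{lm}
\begin{proof}
\ref{it:complete}. Let $B\subset L$ be nonempty. Consider the closed sets $\{u:u\ge b\}$ for $b\in B$, and $\{u:u\le v\}$ for the upper bounds $v$ of $B$. Any finitely many of them contain a common finite join of elements of $B$. By compactness they all have a common point, which is $\sup B$. Infima are dual.

\ref{it:chain}. Let $K\subset F$ be a nonempty chain. The sets $\{u\in F:k\le u\le\sup K\}$, $k\in K$, are closed, nonempty and nested. They have a common point, which can only be $\sup K$. Infima are dual.

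\ref{it:TZ}. If $g$ has no maximizer, finitely many of the neighborhoods $V$ cover $L$. The best of the corresponding points $y'$ is then a maximizer, a contradiction. In the strict case each $V$ misses $\argmax g$, so the complement of $\argmax g$ is open.
\end{proof}

\begin{thm}[{Yu \cite[Theorems~6.11 and~6.13]{Yu24a}}]\label{thm:topo}
Suppose that, for every $i\in N$, we have $C_i=\R$ and the lattice $S_i$ carries a compact topology finer than its interval topology.
\begin{enumerate}
\item\label{it:one} If all the functions $f_i(\cdot,t)$ are transfer weakly upper continuous and upward (resp.\ downward) upper semicontinuous, then $E$ has a largest (resp.\ least) element.
\item\label{it:two} If all the functions $f_i(\cdot,t)$ are transfer upper continuous, then $E$ is a nonempty complete lattice.
\end{enumerate}
\end{thm}
\begin{proof}
In both parts, Lemma~\ref{lm:compact} shows that each $S_i$ is complete and each $R_i(t)$ is nonempty.

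\ref{it:one}. The function $f_i(\cdot,t)$ equals its maximum along any nonempty chain in $R_i(t)$. Upward upper semicontinuity puts the supremum of that chain in $R_i(t)$, so Part~\ref{it:largest} of Proposition~\ref{pp:best} applies. For the downward statement, reverse the order of every $S_i$. This preserves (Q) and (SC), whose weak and strict forms are exchanged by contraposition.

\ref{it:two}. By Lemma~\ref{lm:compact}, each $R_i(t)$ is closed, hence chain-subcomplete. It has a minimal element by Zorn's lemma, so Part~\ref{it:lattice} of Proposition~\ref{pp:best} applies.
\end{proof}

\end{document}
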